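# The Limits of Projected Rank Inequalities for Minimum Linear Arrangement

Claude

*Autonomous unpublished manuscript*

Caprara, Letchford and Salazar-González bound the optimum of Minimum Linear Arrangement by a linear program built from *template* graphs. Each copy of a template gives a rank inequality, which is projected onto the input graph along paths. We ask how far other templates can improve this bound in the worst case. The inequalities they use raise the bound given by stars by a factor of at most 2, so their integrality gap on $n$ vertices is $\Theta(\log n)$. Templates of maximum degree three reduce the gap to $O(\sqrt{\log n}\,\log\log n)$. This is nearly optimal in two senses. For every fixed $s$, adding all $K_{s,s}$-free templates leaves a gap of $\Omega(\sqrt{\log n/\log\log n})$ on unweighted graphs. If two different edge weights are allowed, the same lower bound holds even when *every* graph is a template.

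Key words: linear arrangement; rank inequalities; spreading metrics; integrality gap; expanders

## 1. Introduction

Let $G=(V,E)$ be a connected graph on $n$ vertices, with edge weights $w_e>0$. An *arrangement* is a bijection $\psi:V\to\{1,\dots,n\}$, and its cost is $\sum_{\{i,j\}\in E}w_{ij}|\psi(i)-\psi(j)|$. The *Minimum Linear Arrangement Problem* (MinLA) asks for the least cost, denoted by $\mathrm{LA}(G,w)$, or by $\mathrm{LA}(G)$ when all weights are 1.

For any graph $H$ on a subset of $V$, the distances in an arrangement sum to at least $\mathrm{LA}(H)$ over the edges of $H$. This is the *rank inequality* of the *template* $H$. If $H$ is not a subgraph of $G$, each of its edges can be replaced by a path of $G$, which gives a *projected* rank inequality. We study the strength of the linear programs (LPs) formed from such inequalities.

### 1.1 Literature review and state-of-the-art

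Liu and Vannelli (1995) used rank inequalities for subgraphs of $G$. Projected star inequalities are the spreading constraints of Even et al. (2000), and the resulting LP has integrality gap $\Theta(\log n)$ (Rao and Richa 2005). Caprara et al. (2011) formulated the projected LP for an arbitrary collection of templates. They implemented it with six classes of inequalities: stars, cliques, circuits, complete bipartite graphs, trees and one class not of rank type, the double stars. Their bounds were the first to come close to the heuristic values on most of the standard benchmark instances.

Better approximation ratios have come from semidefinite programming. Building on Arora et al. (2009), Charikar et al. (2010) and Feige and Lee (2007) obtained $O(\sqrt{\log n}\log\log n)$. Janfaza and Qaempanah (2026) reached $O(\sqrt{\log n})$ through a relaxation to tournaments.

On the negative side, constant-factor approximation is hard under the Small-Set Expansion Hypothesis (Raghavendra et al. 2012). This does not limit LPs whose constraints cannot be separated efficiently. Huchette et al. (2016) limit the effect of small inequalities with disjoint supports in a related layout problem. A recent preprint (OpenAI 2026) gives a gap close to $\sqrt{\log n}$ for the semidefinite relaxation of uniform sparsest cut. Neither result covers templates of arbitrary size and shape, with their exact optimum as right-hand side. We know of no earlier superconstant lower bound in that setting.

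### 1.2 Our contribution

Table 1 summarizes the results. All lower bounds are unconditional and hold with the six classes of Caprara et al. added.

Table 1: Integrality gap of the projected LP on graphs with at most $n$ vertices.

| templates | weights | lower bound | upper bound |
|---|---|---|---|
| the six known classes | unit or general | $\Omega(\log n)$ | $O(\log n)$ |
| maximum degree at most 3 | unit or general | $\Omega(\sqrt{\log n/\log\log n})$ | $O(\sqrt{\log n}\log\log n)$ |
| $K_{s,s}$-free, fixed $s\ge4$ | unit or general | $\Omega(\sqrt{\log n/\log\log n})$ | $O(\sqrt{\log n}\log\log n)$ |
| all graphs | general | $\Omega(\sqrt{\log n/\log\log n})$ | $O(\sqrt{\log n}\log\log n)$ |

With unit weights some restriction on the templates is necessary, since $G$ itself gives the exact bound. Among collections closed under taking subgraphs, our restriction is the weakest possible. Such a collection either contains all bipartite graphs and has gap at most 2, or has gap $\Omega(\sqrt{\log n/\log\log n})$.

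The upper bound for degree three follows the expander-flow idea of Arora et al. (2009), and rests on theorems of Naor et al. (2005) and Feige and Lee (2007). The main new ingredient is the construction behind the lower bounds. It hides the difficulty of an instance in a core that has too few vertices to carry many edges of a template.

Section 2 defines the LPs and treats the six known classes. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 lists what remains open.

### 1.3 Notation

Graphs are simple unless stated otherwise, and logarithms are natural. A graph is *subcubic* if its maximum degree is at most 3, and *$K_{s,s}$-free* if it has no $K_{s,s}$ subgraph. The set of edges with exactly one end in $U$ is $\delta(U)$.

The cost of an arrangement is the sum of the weights of $\delta(U)$ over its prefixes $U$. Isolated vertices do not affect $\mathrm{LA}$. A subset $U$ of a $k$-element set is *balanced* if $k/3\le|U|\le 2k/3$. For $k\ge12$, every arrangement of $k$ vertices has at least $k/4$ balanced prefixes.

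A *metric* on $V$ is a nonnegative vector $(d_{ij})$, indexed by pairs, that satisfies the triangle inequalities. We write $d(H)=\sum_{\{i,j\}\in E(H)}d_{ij}$ and $d(A,A')=\min\{d_{ij}:i\in A,\ j\in A'\}$, with $d_{ii}=0$.

## 2. Linear Programming Lower Bounds

### 2.1 The relaxations

For a class $\mathcal K$ of graphs closed under isomorphism, let

$$\mathrm{LP}_{\mathcal K}(G,w)=\min\Big\{\sum_{e\in E}w_ed_e:\ d\text{ is a metric on }V,\ \ d(H)\ge \mathrm{LA}(H)\text{ for all }H\in\mathcal K\text{ with }V(H)\subseteq V\Big\}.$$

By Proposition 1 of Caprara et al. (2011), this equals the value of the LP in the variables $d_e$, $e\in E$, formed by the projected rank inequalities of $\mathcal K$.

We write $\mathrm{LP}^+_{\mathcal K}$ when the six known classes are imposed on the metric as well. Besides the rank inequalities of trees, these are:

- *stars:* $\sum_{j\in S}d_{ij}\ge\lfloor |S|^2/4\rfloor$ for $i\in S\subseteq V$;
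- *cliques:* $d(K_k)\ge\binom{k+1}3$;
- *circuits:* $d(C_k)\ge 2k-2$;
- *complete bipartite graphs:* $d(K_{p,q})\ge p(3q^2+6pq-p^2+\theta)/12$ for $p\le q$, where $\theta=4$ if $p+q$ is even and $\theta=1$ otherwise;
- *double stars:* $\sum_{k\in T}(2d_{ik}+d_{jk})\ge3(|T|^2+4|T|-1)/4$, for distinct $i,j\notin T$ and odd $|T|\ge3$.

The *gap* of a relaxation is the supremum of the ratio of $\mathrm{LA}$ to the LP value, over instances with at most $n$ vertices.

### 2.2 The strength of the known classes

We first compare the six classes with the stars alone, in the manner of Goemans (1995).

**Proposition 1** *If a metric $d$ satisfies the star inequalities, then $2d$ satisfies all six classes. The factor 2 cannot be reduced.*

*Proof.* We use $\lfloor k^2/4\rfloor\ge(k^2-1)/4$. Stars on two vertices give $d_{ij}\ge1$, which settles circuits. Summing the $k$ spanning stars of $K_k$ gives $d(K_k)\ge\frac34\binom{k+1}3$. For a double star with $|T|=t$, the left-hand side is at least $3(t+1)^2/4$, and $2(t+1)^2\ge t^2+4t-1$.

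Consider $K_{p,q}$ with sides $S$ and $T$, and let $\sigma=d(K_{p,q})$. For $i,j\in S$ we have $d_{ij}\le\frac1q\sum_{k\in T}(d_{ik}+d_{jk})$. Summing the stars on $S\cup T$ with centers in $S$ therefore gives

$$\sigma\,\frac{q+2p-2}{q}\ \ge\ p\,\frac{(p+q)^2-1}{4}.$$

Put $Q=3q^2+6pq-p^2\ge3q^2+5q$. The required inequality $2\sigma\ge p(Q+4)/12$ follows from

$$6q\big((p+q)^2-1\big)-(q+2p-2)(Q+4)=(q-p)(3q^2+3pq-2p^2)+2Q-10q-8p+8,$$

because the right-hand side is at least $6q^2-8q+8>0$.

For a tree $T$ on $k\ge2$ vertices, we prove $\mathrm{LA}(T)\le2d(T)$ by induction. View each edge $e$ as a segment of length $d_e$, and let $P$ be a longest path. Every vertex is within tree distance $d(P)/2$ of the midpoint of $P$. The sum of the tree distances from a point to all vertices is affine along each edge, so it is at most $k\,d(P)/2$ at some vertex. Tree distances dominate $d$, so the star inequality at that vertex gives $d(P)\ge(k-1)/2$.

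Deleting the edges of $P$ leaves one subtree for each vertex of $P$. Arrange these subtrees optimally and place them side by side in the order of $P$. The edges of $P$ then cost at most $k-1\le2d(P)$, which completes the induction.

Finally, the path metric of $C_k$ with unit lengths satisfies the star inequalities, since each vertex has at most two others at each distance. It has $d(C_k)=k$, while $\mathrm{LA}(C_k)=2k-2$. □

The known gap of the star LP now gives the first row of Table 1.

**Corollary 1** *The LP with all six classes has gap $\Theta(\log n)$.*

## 3. An Upper Bound for Subcubic Templates

### 3.1 Two known results

For a vertex set $Z$ in a graph, let $\partial Z$ be the set of vertices outside $Z$ with a neighbor in $Z$. Call a graph on $k$ vertices a *vertex expander* if $|\partial Z|\ge|Z|/2$ whenever $|Z|\le k/2$.

**Theorem A** (Edge Replacement Theorem, Naor et al. 2005) *There are constants $c_0,C_0>0$ such that every vertex expander on $k\ge2$ vertices has a nonempty set $E'$ of vertex pairs with the following properties. The two vertices of each pair are at graph distance at most $C_0\sqrt{\log k}$. Every set $U$ with $|U|\le k/2$ separates at least $c_0|E'||U|/k$ of the pairs.*

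**Theorem B** (Feige and Lee 2007, after Rao and Richa 2005) *Fix $\eta>0$, and let $\varepsilon=\Omega(1/\log n)$. Let $d$ be a metric on $V$ with $d_{ij}\ge1$ for $i\ne j$. Suppose that every $S\subseteq V$ with $|S|\ge2$ has subsets $A,A'$ of size at least $\eta|S|$ with $d(A,A')\ge\varepsilon|S|$. Then $\mathrm{LA}(G,w)=O(\varepsilon^{-1}\log\log n)\sum_{e\in E}w_ed_e$.*

We will show that a set without two such distant subsets carries a violated subcubic rank inequality.

### 3.2 Templates of bounded degree

Fix a metric $d$. A set $S$ is *$(R,\eta)$-concentrated* if $d(A,A')\le R$ for all $A,A'\subseteq S$ of size at least $\eta|S|$. Let $G_R[S]$ be the graph on $S$ whose edges are the pairs at distance at most $R$.

**Proposition 2** *Let $S$ be $(R,1/20)$-concentrated, with $|S|=k$. Every $S'\subseteq S$ with $|S'|\ge0.9k$ contains a set $S''$ such that $|S''|\ge0.85k$ and $G_R[S'']$ is a vertex expander.*

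*Proof.* In $G_R[S']$, let $Z$ be a largest set, possibly empty, with $|Z|\le0.6|S'|$ and $|\partial Z|\le|Z|/2$. At least $0.1|S'|\ge k/20$ vertices of $S'$ lie outside $Z\cup\partial Z$. By concentration, $|Z|<k/20\le0.1|S'|$.

Put $S''=S'\setminus Z$. Suppose that some $Y\subseteq S''$ with $|Y|\le|S''|/2$ had fewer than $|Y|/2$ neighbors in $S''\setminus Y$. Then $Z\cup Y$ would contradict the choice of $Z$. □

**Proposition 3** *There are absolute constants $\gamma>0$ and $\Delta\in\mathbb N$ with the following property. Every $(R,1/20)$-concentrated set $S$ of size $k\ge12$ carries a graph $H$ of maximum degree at most $\Delta$ such that $\mathrm{LA}(H)\ge\gamma k^2/16$ and $d_e\le C_0R\sqrt{\log k}$ for all $e\in E(H)$.*

*Proof.* Call a pair *short* if its distance is at most $C_0R\sqrt{\log k}$. Let $U$ be a random balanced subset of $S$, with an arbitrary distribution.

Given $S'\subseteq S$ with $|S'|\ge0.9k$, take $S''$ from Proposition 2 and apply Theorem A to $G_R[S'']$. The pairs of $E'$ are short. Both $U$ and its complement have at least $k/3-0.15k\ge k/6$ elements in $S''$, so $U$ always separates at least $c_0|E'|/6$ of these pairs. Hence some short pair in $S'$ is separated with probability at least $c_0/6$.

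Start with $S'=S$ and remove such pairs one at a time until $|S'|<0.9k$. This gives a matching of at least $k/20$ short pairs, of which $U$ separates at least $\gamma k$ in expectation, where $\gamma=c_0/120$. By the minimax theorem, there is a convex combination $y$ of incidence vectors of matchings of short pairs such that

$$\sum_{e\in\delta(U)}y_e\ge\gamma k\qquad\text{for every balanced }U\subseteq S .$$

Let $\tau=\lceil8/\gamma\rceil$ and $\Delta=\lceil16\tau/\gamma\rceil$. Form a multigraph by making $\tau$ independent trials for each pair $e$, each adding a copy of $e$ with probability $y_e$. By the Chernoff bound, a given balanced cut has fewer than $\tau\gamma k/2$ edges with probability at most $e^{-\tau\gamma k/8}\le e^{-k}$. The probability that this happens for some balanced cut is at most $(2/e)^k<1/2$.

Each degree is a sum of independent indicators with mean at most $\tau$, so its second moment is at most $2\tau^2$. The expected number of edges meeting a vertex of degree above $\Delta$ is thus at most $2\tau^2k/\Delta\le\tau\gamma k/8$. With probability at least $1/2$, there are at most $\tau\gamma k/4$ such edges.

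Choose an outcome with both properties. Delete the edges meeting vertices of degree above $\Delta$, and merge parallel edges. Multiplicities were at most $\tau$, so every balanced cut of the resulting graph $H$ has at least $\gamma k/4$ edges. Summing over balanced prefixes gives the bound on $\mathrm{LA}(H)$. □

### 3.3 Reduction to degree three

**Theorem 1** *Let $\mathcal K$ be the class of subcubic graphs. For all $G$ and $w$,*

$$\mathrm{LA}(G,w)=O(\sqrt{\log n}\,\log\log n)\cdot\mathrm{LP}_{\mathcal K}(G,w).$$

*Proof.* Let $d$ be feasible. Single edges are templates, so $d_{ij}\ge1$ for $i\ne j$. Take $S\subseteq V$ with $k=|S|\ge2$, and let $R$ be the largest distance between two subsets of $S$ of size at least $k/40$. By Theorem B, it suffices to prove $R=\Omega(k/\sqrt{\log k})$. Since $R\ge1$, we may assume $k\ge24\Delta$.

The set $S$ is $(R,1/40)$-concentrated, and hence $(R,1/20)$-concentrated. Proposition 2 gives a set $S''$ of at least $0.85k$ vertices with $G_R[S'']$ connected. The cube of a connected graph has a Hamiltonian path (Sekanina 1960), so $S''$ can be ordered with consecutive vertices at distance at most $3R$.

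Cut this order into $k'=\lfloor|S''|/\Delta\rfloor$ disjoint paths $P_1,\dots,P_{k'}$ with $\Delta$ vertices each, discarding the remainder. Then $k'\Delta\ge k/2$, $k'\ge12$ and $d(P_i)\le3\Delta R$.

Let $S^*$ consist of one representative from each path. Any $k'/20$ paths contain at least $k/40$ vertices, so $S^*$ is $(7\Delta R,1/20)$-concentrated. Let $H$ be the graph on $S^*$ given by Proposition 3.

Build $H'$ from the paths $P_i$ by adding, for each edge of $H$, an edge between the two corresponding paths. Since $H$ has maximum degree at most $\Delta$, the added edges can be chosen to form a matching. Then $H'$ is subcubic, and $d(H')=O(kR\sqrt{\log k})$.

Given an arrangement of $H'$, put $S^*$ in the induced order. An edge of $H$ is then no longer than its counterpart in $H'$ plus the costs of the two paths that it joins. Each path is counted at most $\Delta$ times, so $\mathrm{LA}(H)\le\Delta\,\mathrm{LA}(H')$. Therefore

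$$\frac{\gamma k^2}{64\Delta^3}\le\mathrm{LA}(H')\le d(H')=O(kR\sqrt{\log k}),$$

as required. □

## 4. Lower Bounds for General Templates

We first build a graph $\Gamma$ whose vertices are spread evenly over a discrete torus of high dimension. Sorting the vertices by a random coordinate of the torus will serve distant pairs well, although no arrangement serves the edges of $\Gamma$ equally well. We then attach many leaves by long edges. Every pair containing a leaf is distant, and the other pairs are too few to matter to a template.

Several ingredients have precedents. Pendant edges of intermediate length occur in the 0-extension gap of Călinescu et al. (2005). The contrast between large and small distances is familiar from lower bounds for Lipschitz extension (Johnson and Lindenstrauss 1984). Abelian covers of graphs of large girth were used for coarse embeddings by Arzhantseva et al. (2012). The majority argument in Proposition 5 is the usual one for replacement products (see Alon et al. 2008).

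### 4.1 An auxiliary graph

Let $r$ be a sufficiently large odd integer, and put

$$N=r^2,\qquad L=\Big\{-\tfrac{N-1}2,\dots,\tfrac{N-1}2\Big\}^r,\qquad X=(\mathbb Z/N^2\mathbb Z)^r .$$

For a residue $\xi$ modulo $N^2$, let $|\xi|$ be its circular distance from 0. For $x\in X$, let $\|x\|=\sum_i|x_i|$.

For every large prime $q\equiv1\pmod4$, Lubotzky et al. (1988) construct a 14-regular graph with $q(q^2-1)$ or $q(q^2-1)/2$ vertices, second largest eigenvalue at most $2\sqrt{13}$, and girth at least $2\log_{13}q$. The ratio of consecutive such primes tends to 1. We can therefore choose such a graph $B$ with $b$ vertices, where $|L|^2\le b\le|L|^3$.

The girth of $B$ exceeds $g:=\lfloor(\log b)/4\rfloor$, and $r\le g\le N$ for large $r$. By the eigenvalue bound, every set $U$ of at most $b/2$ vertices has $|\delta(U)|\ge(7-\sqrt{13})|U|\ge3|U|$.

Let $J$ be a maximal matching of $B$. The unmatched vertices form an independent set in a regular graph, so $|J|\ge b/4$. In $B-J$, every set $U$ of at most $b/2$ vertices still has $|\delta(U)|\ge2|U|$.

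Orient the edges of $B$ arbitrarily. Edges outside $J$ get the label $0$, and edges of $J$ get labels in $L$. The *displacement* of a walk is the sum of its labels in $\mathbb Z^r$, with a minus sign for edges traversed backwards.

**Proposition 4** *The labels can be chosen so that:*

*(i) each $a\in L$ labels at least $b/(8|L|)$ edges of $J$;*

*(ii) every path of $B$ with at most $g$ edges has displacement of $\ell_1$-norm at most $3gN\sqrt r$.*

*Proof.* Choose the labels on $J$ independently and uniformly. Each label occurs at least $b/(4|L|)\ge|L|/4$ times in expectation. By the Chernoff bound, (i) fails with probability at most $|L|e^{-|L|/32}$.

Fix a path with at most $g$ edges and a vector in $\{-1,1\}^r$. The inner product of this vector with the displacement is a sum of at most $gr$ independent centered variables, each confined to an interval of length $N$. By Hoeffding's inequality, it exceeds $3gN\sqrt r$ with probability at most $e^{-18g}$. There are at most $b\,14^{g+1}\le e^{7(g+1)}$ paths and $2^r\le e^g$ sign vectors. Thus (ii) fails with probability at most $e^{7-10g}$. Both failure probabilities tend to 0. □

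Fix such labels. The graph $\Gamma$ has vertex set $X\times V(B)$. For each edge of $B$ oriented from $u$ to $u'$ with label $a$, and each $x\in X$, it has an edge between $(x,u)$ and $(x+a,u')$. Thus $\Gamma$ is 14-regular, and its number of vertices $h=|X|\,b$ satisfies

$$r^{8r}\le h\le r^{10r}.\tag{1}$$

**Proposition 5** *Every $U\subseteq V(\Gamma)$ satisfies $|\delta(U)|\ge\min\{|U|,h-|U|\}/(64N)$.*

*Proof.* Let $\mu=\min\{|U|,h-|U|\}$ and $\kappa=|\delta(U)|$. We may assume $\kappa\le\mu$. Let $Y$ be the set of $x\in X$ for which most of the fiber $\{x\}\times V(B)$ lies in $U$, and put $U^*=Y\times V(B)$.

Each fiber contains a copy of $B-J$, so $U$ and $U^*$ differ in at most $\kappa/2$ vertices. In particular, both $U^*$ and its complement have at least $\mu/2$ vertices. Each vertex meets at most one edge arising from $J$, so at most $2\kappa$ such edges leave $U^*$.

Let $x\in X$ and $a,a'\in L$ be independent and uniform. Let $\pi$ be the probability that $Y$ separates $x$ from $x+a$. By Proposition 4(i),

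$$2\kappa\ge\frac b{8|L|}\,|L|\,|X|\,\pi=\frac{h\pi}8 .$$

Consider the walk $x,\ x+a,\ \dots,\ x+Na,\ x+Na+a'$. Each of its $N+1$ steps is distributed as $(x,x+a)$. The vector $Na+a'$ is uniform on $X$, so the two ends of the walk are independent and uniform. With $\rho=|Y|/|X|$, it follows that

$$(N+1)\pi\ge2\rho(1-\rho)\ge\min\{\rho,1-\rho\}\ge\frac{\mu}{2h}.$$

Combining the two displays gives $\kappa\ge\mu/(32(N+1))\ge\mu/(64N)$. □

In particular, $\Gamma$ is connected. One edge can move the $X$-coordinate by order $Nr$. Over long distances, the speed is smaller by a factor of order $\sqrt r$.

**Proposition 6** *If $(x,u)$ and $(x',u')$ are at distance $\ell$ in $\Gamma$, then $\|x-x'\|\le3N\sqrt r\,(\ell+N)$.*

*Proof.* A shortest path in $\Gamma$ projects to a walk in $B$ that never immediately reverses an edge. Split this walk into $\lceil\ell/g\rceil$ pieces with at most $g$ edges each. The girth exceeds $g$, so each piece is a path. Proposition 4(ii) gives $\|x-x'\|\le3N\sqrt r\,(\ell+g)$, and $g\le N$. □

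### 4.2 The instances

Let $p$ be a positive integer and let $t\in\{1,pN\}$. We define $(G,w)$ in three steps.

1. Replace each vertex $z$ of $\Gamma$ by a set $C_z$ of $t$ *core vertices*.
2. For each edge $\{z,z'\}$ of $\Gamma$, join all of $C_z$ to all of $C_{z'}$ by *core edges* of weight $\omega=pN/t$.
3. Attach $p$ new *leaves* to each core vertex, by edges of weight 1.

The graph $G$ is connected and has $n=ht(p+1)$ vertices. It is unweighted when $t=pN$.

**Proposition 7** $\mathrm{LA}(G,w)\ge n^2/8192$.

*Proof.* It suffices to show that $\delta(U)$ has weight at least $n/2048$ for every balanced $U\subseteq V$.

Suppose first that one side of the cut contains fewer than a quarter of the core vertices. These vertices and their leaves number fewer than $n/4$. That side therefore contains at least $n/12$ leaves whose neighbor is on the other side.

Otherwise, pick one vertex from each $C_z$ independently and uniformly. Let $U'$ be the set of $z$ whose chosen vertex lies in $U$. The mean of $|U'|$ is between $h/4$ and $3h/4$, and its variance is at most $h/4$. So $h/8\le|U'|\le7h/8$ with probability at least $1/2$.

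By Proposition 5, the expected number of edges of $\Gamma$ leaving $U'$ is at least $h/(1024N)$. This expectation equals the number of core edges in $\delta(U)$ divided by $t^2$. Those edges thus have total weight at least

$$\frac{\omega t^2h}{1024N}=\frac{htp}{1024}\ge\frac n{2048}.\qquad\square$$

### 4.3 A cheap fractional solution

Put $\lambda=n/(N\sqrt r)$. Give the core edges length $\lambda$ and the leaf edges length $N\lambda$, and let $d$ be the resulting shortest-path metric. The core edges have total weight $7ht^2\omega\le7nN$, and the leaf edges have total weight at most $n$. Hence

$$\sum_{e\in E}w_ed_e\le8nN\lambda=\frac{8n^2}{\sqrt r}.\tag{2}$$

**Proposition 8** *Let $H$ be any graph on a subset of $V$ in which at most $n/(N^2r)$ edges join two core vertices. Then $\mathrm{LA}(H)\le9\,d(H)$.*

*Proof.* Each $v\in V$ belongs to some $C_z$ or is a leaf attached to it. Write $z(v)$ for this vertex of $\Gamma$, and $x(v)$ for its $X$-coordinate. For $i=1,\dots,r$, let $\psi_i$ be an arrangement that sorts $V$ by $|x_i(v)|$. Each value of $|x_i(v)|$ is taken by at most $2n/N^2$ vertices, so

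$$|\psi_i(u)-\psi_i(v)|\le\frac{2n}{N^2}\big(|x_i(u)-x_i(v)|+1\big).$$

Let $\ell$ be the distance between $z(u)$ and $z(v)$ in $\Gamma$. Averaging over $i$ and using Proposition 6, we obtain

$$\frac1r\sum_{i=1}^r|\psi_i(u)-\psi_i(v)|\le6\lambda(\ell+N)+\frac{2n}{N^2}\le7\lambda(\ell+N).$$

If $u\neq v$ and one of them is a leaf, every path of $G$ between them uses a leaf edge and at least $\ell$ core edges. In that case $d_{uv}\ge\lambda(\ell+N)$, and the average above is at most $7d_{uv}$.

The remaining edges of $H$ number at most $n/(N^2r)=\lambda^2/n$, and each has length less than $n$ in every arrangement. The best of the $r$ arrangements therefore shows that

$$\mathrm{LA}(H)\le7\,d(H)+\lambda^2.\tag{3}$$

Any two distinct vertices are at distance at least $\lambda$. If $H$ has more than $\lambda$ non-isolated vertices, then $d(H)\ge\lambda^2/2$, and (3) gives the claim. Otherwise, placing these vertices consecutively gives $\mathrm{LA}(H)\le\lambda|E(H)|\le d(H)$. □

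**Corollary 2** *Let $\mathcal K$ contain the stars. Suppose that no copy of a member of $\mathcal K$ on $V$ has more than $n/(N^2r)$ edges between core vertices. Then $\mathrm{LA}(G,w)\ge2^{-21}\sqrt r\cdot\mathrm{LP}^+_{\mathcal K}(G,w)$.*

*Proof.* By Proposition 8, the metric $9d$ satisfies the rank inequalities of $\mathcal K$. By Proposition 1, the metric $18d$ also satisfies the six classes. Thus (2) gives $\mathrm{LP}^+_{\mathcal K}(G,w)\le144n^2/\sqrt r$. Now apply Proposition 7. □

### 4.4 The integrality gaps

It remains to choose $t$ and $p$.

**Theorem 2** *Let $\mathcal K$ be the class of all graphs. Then $\mathrm{LP}^+_{\mathcal K}$ has gap $\Omega(\sqrt{\log n/\log\log n})$ on weighted graphs, even when the weights take only two values, both integers between 1 and $n$.*

*Proof.* Take $t=1$ and $p=h^2$. Then $h^3\le n\le h^4$, and the weights are 1 and $h^2N\le n$. There are fewer than $h^2$ pairs of core vertices, and $h^2\le n/(N^2r)$ by (1).

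Corollary 2 therefore gives a ratio of at least $2^{-21}\sqrt r$ on an instance with at most $r^{40r}$ vertices. This holds for every large odd $r$. Taking the largest $r$ that the bound on the number of vertices allows proves the theorem. □

**Theorem 3** *Fix $s\ge2$, and let $\mathcal K$ be the class of $K_{s,s}$-free graphs. Then $\mathrm{LP}^+_{\mathcal K}$ has gap $\Omega(\sqrt{\log n/\log\log n})$ on unweighted graphs, with a constant depending on $s$.*

*Proof.* Take $p=h^{2s}$ and $t=pN$, with $r$ so large that $h\ge sN^3r$. There are $hpN$ core vertices, and $hp^2N\le n\le h^{4s+2}$.

A $K_{s,s}$-free graph on $k$ vertices has at most $s\,k^{2-1/s}$ edges (Kővári et al. 1954). The number of edges of a template between core vertices is thus at most

$$s\,h^2N^2p^{2-1/s}=sN^2p^2\le\frac{hp^2}{Nr}\le\frac n{N^2r}.$$

Stars belong to $\mathcal K$. Corollary 2 gives a ratio of at least $2^{-21}\sqrt r$ on an unweighted graph with at most $r^{50sr}$ vertices, and we conclude as before. □

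Subcubic graphs are $K_{4,4}$-free, so Theorems 1–3 give the last three rows of Table 1. We also obtain the dichotomy announced in the introduction.

**Corollary 3** *Let $\mathcal K$ be closed under taking subgraphs, and consider unweighted instances. If $\mathcal K$ contains all bipartite graphs, then $\mathrm{LP}_{\mathcal K}$ has gap at most 2. Otherwise, even $\mathrm{LP}^+_{\mathcal K}$ has gap $\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* For the first case we use a standard property of maximum cuts. Let $H$ be the bipartite subgraph of $G$ formed by a maximum cut. Moving every vertex of a set $U$ to the opposite side changes the status of exactly the edges in $\delta(U)$. Hence $H$ contains at least half of every cut of $G$. Every feasible $d$ then satisfies $d(G)\ge d(H)\ge\mathrm{LA}(H)\ge\mathrm{LA}(G)/2$.

In the second case, $\mathcal K$ omits $K_{s,s}$ for some $s\ge2$. All its members are then $K_{s,s}$-free, and Theorem 3 applies. □

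MinLA is $\mathcal{NP}$-hard on bipartite graphs (Garey and Johnson 1979). So, unless $\mathcal P=\mathcal{NP}$, the lower bound applies to every subgraph-closed class whose right-hand sides can be computed in polynomial time.

## 5. Conclusions

New templates can lower the worst-case gap of the projected LP from $\Theta(\log n)$ to $(\log n)^{1/2+o(1)}$, and subcubic templates already do so. The exponent $1/2$ cannot be lowered by $K_{s,s}$-free templates on unweighted graphs, for any fixed $s$. On weighted graphs it cannot be lowered by any templates, so further progress requires inequalities that are not of rank type, and double stars are not enough.

These results have two limits. The upper and lower bounds differ by a factor of $(\log\log n)^{3/2}$, and we do not know which is closer to the truth. The results are also asymptotic, and Theorem 1 comes without a separation algorithm. Apart from single edges, its proof uses only subcubic graphs whose arrangement cost is quadratic in their order. Whether heuristic separation of such graphs helps on instances of practical size is open.
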